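\documentclass[11pt]{article}
\usepackage[margin=1.0in,a4paper]{geometry}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumitem,microtype,xcolor,tcolorbox}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtcolorbox{assbox}{colback=black!5!white,colframe=black!75!black}
\newtcolorbox{thmbox}{colback=red!5!white,colframe=red!75!black}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\clip}{\mathrm{cl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\title{Deep ResNets as Random Boundary Value Problems:\\
A Short Proof of the Hidden-Width Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

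\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Chizat's theorem that a residual network with $L$ layers of $M$ units, trained by gradient descent from an iid initialization, stays within $O\big(\frac1L+\frac1{\sqrt{LM}}\big)$ of its Neural Mean ODE limit. The weights of a unit are determined by their initial value and by the signals that have crossed its layer. Once the weights are eliminated, a training run becomes a boundary value problem in depth with iid coefficients, and the limit solves the same equations with averaged coefficients. Subtracting the two bounds the error, for every realization of the initial weights, by $1/L$ plus partial sums of independent variables. The proof takes about two pages, and its estimates rest on Gr\"onwall's lemma and Doob's inequality. It needs no stochastic approximation lemma, no regularity of the weights across depth and no stopping time, and it removes the smallness condition from the original statement. The same comparison also yields Chizat's bound $O\big(\frac1L+\sqrt{\frac D{LM}}\big)$ for two-layer perceptron blocks in embedding dimension $D$.
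\end{abstract}

\tableofcontents

\section{Introduction}
Deep residual networks (ResNets)~\cite{he} are often analysed through an infinite-depth limit, and such an analysis is only as useful as the bound that ties the limit to a finite network. For iid initial weights, Chizat~\cite{chizat} proved that after a bounded time of gradient descent (GD), a ResNet with $L$ layers of $M$ units is at distance $O(1/L+1/\sqrt{LM})$ from a deterministic model, the \emph{Neural Mean ODE}. The sampling error is thus governed by the total number of units, and it vanishes with depth even when $M=1$.

The proof in~\cite{chizat} treats each forward and backward pass as an inexact Euler--Monte-Carlo scheme. A stochastic approximation lemma controls such schemes as long as they remain in a ball. Its hypotheses are checked by propagating the depth regularity and the subgaussian tails of the limit weights through training. A further induction, stopped at a random index, shows that the trained weights stay close to independent ones. This paper is about the following question:
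\begin{center}
\emph{How much of this machinery does the error bound need?}
\end{center}

Most of it can be dropped. In suitable variables, the layers of the trained network are exactly independent random maps, and the network and its limit satisfy the same integral equations with different driving measures. It then suffices to subtract these equations.

\subsection{Summary of contributions}
Our contribution is a method of proof. The rates are those of~\cite{chizat}, whose second version we follow for numbering.
\begin{enumerate}
\item Theorem~\ref{thm:main} is the main theorem of~\cite{chizat} (Theorem~1 there), for generic blocks. We prove it for all $L$, $M$ and confidence levels, whereas the original applies only when the bound is small. Three points shorten the proof.
\begin{itemize}
\item Each layer is compared with the limit over its whole depth interval. There is then no Euler truncation error to estimate. This removes the stochastic approximation lemma and the propagation of depth regularity \cite[Lemmas~5.4 and~5.2(iii)]{chizat}.
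\item A single Lipschitz estimate for one unit, joint in its initial weight and in the signals it receives, replaces both the recursion on the weight errors and the propagation of subgaussian tails \cite[Lemma~5.3]{chizat}.
\item That estimate requires only the limit to be bounded, so nothing has to be localized or stopped.
\end{itemize}
\item Theorem~\ref{thm:2lp} is the dimension-dependent bound for two-layer perceptron (2LP) blocks \cite[Theorem~3]{chizat}, with and without clipping in the backward pass. It follows from the same comparison and from one deterministic lemma, which applies both to the limit and to each finite layer.
\end{enumerate}
The lazy regime \cite[Theorem~2]{chizat} has a different limit and is not considered here. No result of~\cite{chizat} is used in our proofs.

\paragraph{Organization} Sections~\ref{sec:generic} and~\ref{sec:2lp} set up and state the two theorems. Section~\ref{sec:proof-generic} contains the complete proof of Theorem~\ref{thm:main}. Section~\ref{sec:proof-2lp} and the appendix are needed only for Theorem~\ref{thm:2lp}.

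\subsection{Related work}

\paragraph{Large-depth limits of training.}
Mean-field models of deep ResNets were studied in~\cite{lu,ding}, and the rate in $LM$ is due to~\cite{chizat}. Later papers vary the setting. Feng and Lu~\cite{feng} obtain mean-square bounds and a central limit theorem for gradient flow, with one unit per layer and blocks that vanish at the origin. Their law of large numbers passes through an auxiliary network with independent weights and an intermediate backward process. Gibson and Reisinger treat Transformers trained with AdamW~\cite{gibson-adam} and prove faster rates for the outputs of networks with 2LP blocks~\cite{gibson}. Chaintron, Chizat and Maass take $D\to\infty$~\cite{ccm1,ccm2}. In~\cite{ccm2} they also remove the condition $D=O(M)$ for 2LP blocks, by grouping layers and at the cost of logarithmic factors. We do not recover the wider ranges of shapes allowed in~\cite{ccm2,gibson}. To our knowledge, the proof in~\cite{chizat} is the only earlier one that covers its Theorem~1 in full generality.

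\paragraph{Weights as functions of the past.}
The change of variables that we start from is not new. For 2LP blocks, Gibson and Reisinger~\cite{gibson} define a unit trained along a \emph{history} of forward and backward states, and we borrow their term. They compare each layer with the limit history sampled at grid points. The skeleton maps of~\cite{ccm1} and the characteristic flow of~\cite{feng} are related devices, and the latter is also shown to be Lipschitz in the initial weight. What we add is the exact representation~\eqref{eq:bvp} and the pathwise comparison that follows from it (Lemma~\ref{lem:comparison}).

\paragraph{Other ingredients.}
Reading a particle system as the limit equation driven by an empirical measure goes back to Dobrushin and Tanaka~\cite{dobrushin,tanaka}. As in~\cite{sznitman,chizat}, we evaluate the sampling error along the limit. Bounding a global error by partial sums of local ones is classical in numerical analysis~\cite{spijker}. The symmetrization in~\eqref{eq:mgf} is the one used by Kontorovich~\cite{kontorovich}. For 2LP blocks, inequality~\eqref{eq:duality} is a form of the decorrelation lemma of~\cite{chizat}, where finite layers are also controlled by operator norms. Viewing the limit weights as operators into $L^q$ appears in~\cite{ccm2}.

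\section{Generic ResNets}\label{sec:generic}
We recall the setting of \cite[Section~2]{chizat} in the maximal local update (MLU) regime, which is the case $\alpha=1$ there. We write $|\cdot|$ for the Euclidean norm and $[a:b]$ for the integers from $a$ to $b$.

\subsection{Training dynamics of the ResNet and of the Mean ODE}
A unit is a map $\phi:\RR^D\times\RR^p\to\RR^D$, with partial Jacobians $D_1\phi$ and $D_2\phi$. Sample $i\in[1:n]$ has an input $x_i\in\RR^D$ and a loss with gradient $G_i\coloneqq\nabla\loss_i$. The initial weights $\hat Z_0^{j,\ell}=\xi^{j,\ell}$, for $j\in[1:M]$ and $\ell\in[1:L]$, are iid with law $\mu_0$. Step $k$ of GD on the average loss, with learning rate $LM\eta$, consists of a forward pass, a backward pass and an update:
\begin{equation}\label{eq:resnet}
\begin{aligned}
\hat h^{\ell}_{k,i}&=\hat h^{\ell-1}_{k,i}+\frac1{LM}\sum_{j=1}^M\phi(\hat h^{\ell-1}_{k,i},\hat Z_k^{j,\ell}),&\hat h^0_{k,i}&=x_i,\\
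\hat b^{\ell-1}_{k,i}&=\hat b^{\ell}_{k,i}+\frac1{LM}\sum_{j=1}^MD_1\phi(\hat h^{\ell-1}_{k,i},\hat Z_k^{j,\ell})^\top\hat b^\ell_{k,i},\qquad&\hat b^L_{k,i}&=G_i(\hat h^L_{k,i}),\\
\hat Z^{j,\ell}_{k+1}&=\hat Z^{j,\ell}_k-\frac\eta n\sum_{i=1}^nD_2\phi(\hat h^{\ell-1}_{k,i},\hat Z_k^{j,\ell})^\top\hat b^\ell_{k,i}.
\end{aligned}
\end{equation}
In the Mean ODE, depth is a variable $s\in[0,1]$, the initial weights are $Z_0(s)=\xi\sim\mu_0$, and
\begin{equation}\label{eq:limit}
\begin{aligned}
\partial_sh_{k,i}(s)&=\E\big[\phi(h_{k,i}(s),Z_k(s))\big],&h_{k,i}(0)&=x_i,\\
\partial_sb_{k,i}(s)&=-\E\big[D_1\phi(h_{k,i}(s),Z_k(s))^\top b_{k,i}(s)\big],&b_{k,i}(1)&=G_i(h_{k,i}(1)),\\
Z_{k+1}(s)&=Z_k(s)-\frac\eta n\sum_{i=1}^nD_2\phi(h_{k,i}(s),Z_k(s))^\top b_{k,i}(s).
\end{aligned}
\end{equation}
The functions $h_{k,i}$ and $b_{k,i}$ are deterministic. Let $Z_k^{j,\ell}$ be the copy of $Z_k$ started from $\xi^{j,\ell}$, and let $s_\ell=\ell/L$. The errors to be bounded are
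\begin{gather*}
\Delta_k^Z\coloneqq\max_{j,\ell}|\hat Z_k^{j,\ell}-Z_k^{j,\ell}(s_{\ell-1})|,\\
\Delta_k^h\coloneqq\max_{i,\,\ell\in[0:L]}|\hat h_{k,i}^\ell-h_{k,i}(s_\ell)|,\qquad
\Delta_k^b\coloneqq\max_{i,\,\ell\in[0:L]}|\hat b_{k,i}^\ell-b_{k,i}(s_\ell)|.
\end{gather*}

\subsection{Convergence theorem: the MLU regime}

\begin{assbox}
\begin{assumption}[Regularity]\label{ass:generic}
For some $B>0$:
\begin{enumerate}
\item $\phi$ is differentiable, both $\phi$ and $D\phi$ are $B$-Lipschitz, and $|\phi(0,0)|\le B$;
\item for each $i$, the map $G_i$ is $B$-Lipschitz, $|G_i(0)|\le B$ and $|x_i|\le B$.
\end{enumerate}
\end{assumption}
\end{assbox}

A random vector $\xi$, or its law, is \emph{$\sigma^2$-subgaussian} if $\E e^{y^\top(\xi-\E\xi)}\le e^{\sigma^2|y|^2/2}$ for every vector $y$.

\begin{thmbox}
\begin{theorem}[Error bound for generic blocks]\label{thm:main}
Suppose that Assumption~\ref{ass:generic} holds and that $\mu_0$ is $\sigma_0^2$-subgaussian. Then~\eqref{eq:limit} has a unique solution. For each $K\ge0$ there is a constant $c$, depending only on upper bounds for $B$, $K\eta$ and $\E|\xi|$, such that for all $L,M\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
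\[
\max_{k\in[0:K]}\max\big\{\Delta_k^Z,\Delta_k^h,\Delta_k^b\big\}\le c\left(\frac1L+\sigma_0\sqrt{\frac{pD\log\big(4D(K+1)n/\delta\big)}{LM}}\right).
\]
\end{theorem}
\end{thmbox}

The statement compares with the original as follows.
\begin{itemize}
\item For $K\ge1$ the logarithm is at most $\log(8D)+\log(Kn/\delta)$. This gives the bound
\[
c_1\Big(\frac1L+\frac{\sigma_0(1+\sqrt{\log(Kn/\delta)})}{\sqrt{LM}}\Big)
\]
of \cite[Theorem~1]{chizat}, with a constant that depends on $K$ and $\eta$ only through $K\eta$.
\item The right-hand side need not be small. Integrating over $\delta$ therefore bounds every moment of the error at the same rate.
\end{itemize}

\begin{remark}[On the constants]
The statement in~\cite{chizat} lists only $B$, $D$ and $K\eta$ as parameters of $c_1$. The dependence on $\E|\xi|$ and $p$ is implicit there: Lemma~5.2 of that paper assumes $\E|\xi|\le B$, and dimensional constants are not tracked. Neither dependence can be avoided. Take $D=n=1$, $x_1=0$ and a zero loss. If $\phi(x,z)=x+z$ and $\xi=m>0$ is constant, the output error is $m(e-(1+1/L)^L)\sim em/(2L)$. Next, let $\phi(x,z)=\sqrt{1+|z|^2}$, and let $\xi$ be $0$ with probability $1/2$ and uniform on $\{\pm p^{-1/2}\}^p$ otherwise. Then $\sigma_0=p^{-1/2}$ is admissible, while the output error is of order $1/\sqrt{LM}$ and its law does not depend on $p$.
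\end{remark}

\paragraph{Proof idea: one boundary value problem}
Training makes the weights of different units dependent. However, a unit interacts with the rest of the network only through the vectors $(\hat h_{k,i}^{\ell-1},\hat b_{k,i}^\ell)_{k,i}$ that enter its layer. Take this whole family as the state at depth $\ell$. Layer $\ell$ then acts on the state by a map that depends only on $\xi^{1,\ell},\dots,\xi^{M,\ell}$. These $L$ maps are iid, and their mean drives the limit. The state has boundary conditions at both ends, but the equations are triangular in the order $h_0,b_0,h_1,b_1,\dots$, so Gr\"onwall's lemma still gives stability. What remains is the difference between the random maps and their mean along the deterministic limit, which is a sum of $LM$ independent centered terms.

\section{Two-layer perceptron blocks and the dependence on \texorpdfstring{$D$}{D}}\label{sec:2lp}
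In this section and in Section~\ref{sec:proof-2lp}, $\RR^D$ carries the root-mean-square (RMS) inner product $\ip xy=x^\top y/D$, and $|x|=\ip xx^{1/2}$.

\subsection{Training dynamics with 2LP blocks}
A unit now has weights $z=(u,v)\in\RR^D\times\RR^D$. Fix an activation $\rho$, clipping functions $\clip_u,\clip_b:\RR\to\RR$ and learning rates $\eta_u,\eta_v$. With $P=\ip uh$ and $Q=\ip vb$, the dynamics of \cite[Section~4]{chizat} are~\eqref{eq:resnet} and~\eqref{eq:limit} after the substitutions
\begin{equation}\label{eq:substitution}
\begin{gathered}
\phi(h,z)\to\rho(P)v,\qquad D_1\phi(h,z)^\top b\to\rho'(P)\clip_b(Q)u,\\
\eta D_2\phi(h,z)^\top b\to\big(\eta_u\rho'(P)\clip_u(Q)h,\ \eta_v\rho(P)b\big).
\end{gathered}
\end{equation}
The fixed embedding and unembedding matrices are absorbed into $x_i$ and $G_i$. We measure $\Delta_k^h$ and $\Delta_k^b$ in RMS norm. Writing $Z=(U,V)$, we set
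\[
\Delta_k^U\coloneqq\max_{\ell\in[1:L]}\Big(\frac1M\sum_{j=1}^M|\hat U_k^{j,\ell}-U_k^{j,\ell}(s_{\ell-1})|^2\Big)^{1/2},
\]
and we define $\Delta_k^V$ in the same way.

\subsection{Convergence theorem: explicit dimension}

\begin{assbox}
\begin{assumption}[2LP blocks]\label{ass:2lp}
For some $B\ge1$:
\begin{enumerate}
\item $|\rho(0)|$, $\|\rho'\|_\infty$ and $\|\rho''\|_\infty$ are at most $B$, and $\eta_u,\eta_v\in[0,B]$;
\item for each $i$, the map $G_i$ is $B$-Lipschitz, $|G_i(0)|\le B$ and $|x_i|\le B$;
\item $\clip_u$ and $\clip_b$ are $B$-Lipschitz, $\clip_u(0)=\clip_b(0)=0$, and $\|\clip_u\|_\infty\le B$;
\item the $2D$ coordinates of $\xi\sim\mu_0$ are independent, centered and $B^2D$-subgaussian.
\end{enumerate}
\end{assumption}
\end{assbox}

\begin{thmbox}
\begin{theorem}[Error bound for 2LP blocks]\label{thm:2lp}
Suppose that Assumption~\ref{ass:2lp} holds. Put $q=2$ if $\|\clip_b\|_\infty\le B$ and $q=3$ otherwise, and suppose that $\max\{D,\log L\}\le BM^{2/q}$. For each $K\ge0$ there is a constant $c_1$, depending only on $B$ and $K$, such that for all $\delta\in(e^{-M^{2/q}},1)$, with probability at least $1-\delta$,
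\[
\max_{k\in[0:K]}\max\big\{\Delta_k^U,\Delta_k^V,\Delta_k^h,\Delta_k^b\big\}\le c_1\left(\frac1L+\sqrt{\frac{D+\log(n/\delta)}{LM}}\right),
\]
whenever this bound is at most $1$.
\end{theorem}
\end{thmbox}

Since $\sqrt{D+\log(n/\delta)}\le\sqrt D+\log(n/\delta)$, this contains both cases of \cite[Theorem~3]{chizat}.\footnote{We read the symbol $\wedge$ in the hypotheses of that theorem as a maximum, and we average the updates over the samples. This is how they are used in the proofs of~\cite{chizat}.} In the unclipped case, the conditions there involve $\sqrt M$ where ours involve $M^{2/3}$.

\section{Proofs for generic blocks}\label{sec:proof-generic}

\subsection{Eliminating the weights}\label{sec:eliminate}
A \emph{history} is a family $a=(h_{k,i},b_{k,i})_{k\in[0:K],\,i\in[1:n]}$ of vectors in $\RR^D$. Dropping the index $i$ denotes the family over all samples, with norm $|h_k|=\max_i|h_{k,i}|$. For histories $a$ and $\hat a$, set
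\[
|a_k|\coloneqq|h_k|+|b_k|,\qquad d_k(\hat a,a)\coloneqq\eta\sum_{t<k}|\hat a_t-a_t|.
\]
A unit that starts at $\xi$ and receives the history $a$ has weights $z_k=z_k(a,\xi)$ given by
\begin{equation}\label{eq:unit}
z_0=\xi,\qquad z_{k+1}=z_k-\frac\eta n\sum_{i=1}^nD_2\phi(h_{k,i},z_k)^\top b_{k,i}.
\end{equation}
Its contributions to the forward and backward passes are
\[
f_{k,i}(a,\xi)\coloneqq\phi(h_{k,i},z_k),\qquad g_{k,i}(a,\xi)\coloneqq D_1\phi(h_{k,i},z_k)^\top b_{k,i}.
\]
For a signed measure $\nu$ we write $f_k(a,\nu)=\int f_k(a,\xi)\,\nu(\d\xi)$, and likewise for $g_k$.

Let $a(s)=(h_{k,i}(s),b_{k,i}(s))_{k,i}$ be the history of the limit at depth $s$. For $s\in I_\ell\coloneqq[s_{\ell-1},s_\ell)$, let
\[
\hat a(s)\coloneqq(\hat h_{k,i}^{\ell-1},\hat b_{k,i}^\ell)_{k,i},\qquad\hat\mu_s\coloneqq\frac1M\sum_{j=1}^M\delta_{\xi^{j,\ell}}.
\]
The last lines of~\eqref{eq:resnet} and~\eqref{eq:limit} say that
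\begin{equation}\label{eq:weights}
\hat Z_k^{j,\ell}=z_k(\hat a(s),\xi^{j,\ell}),\qquad Z_k^{j,\ell}(s)=z_k(a(s),\xi^{j,\ell})\qquad(s\in I_\ell).
\end{equation}
Summing or integrating the other lines gives, for $\ell\in[0:L]$, the exact identities
\begin{equation}\label{eq:bvp}
\begin{aligned}
\hat h_k^\ell&=x+\int_0^{s_\ell}f_k(\hat a(s),\hat\mu_s)\,\d s,\qquad&\hat b_k^\ell&=G(\hat h_k^L)+\int_{s_\ell}^1g_k(\hat a(s),\hat\mu_s)\,\d s,\\
h_k(s_\ell)&=x+\int_0^{s_\ell}f_k(a(s),\mu_0)\,\d s,&b_k(s_\ell)&=G(h_k(1))+\int_{s_\ell}^1g_k(a(s),\mu_0)\,\d s.
\end{aligned}
\end{equation}
We measure the difference between the two driving measures by the \emph{sampling error}
\[
S\coloneqq\max_{k\le K,\ \ell\le L}\max\left\{\Big|\int_0^{s_\ell}f_k(a(s),\hat\mu_s-\mu_0)\,\d s\Big|,\ \Big|\int_{s_\ell}^1g_k(a(s),\hat\mu_s-\mu_0)\,\d s\Big|\right\}.
\]
It involves only the initial weights and the deterministic path $a(\cdot)$.

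\subsection{A deterministic comparison}
The next lemma uses nothing about $f$ and $g$ beyond~\eqref{eq:bvp} and~\eqref{eq:lip}, and it holds for any norm on $\RR^D$.

\begin{lemma}[Comparison]\label{lem:comparison}
Let the maps $G_i$, $h_{k,i}(\cdot)$ and $b_{k,i}(\cdot)$ be $\Lambda$-Lipschitz, and let $k_0\le K$. Suppose that for all $k\le k_0$ and $s\in[0,1)$, the triple $(\hat a,a,\nu)=(\hat a(s),a(s),\hat\mu_s)$ satisfies
\begin{equation}\label{eq:lip}
\begin{aligned}
|f_k(\hat a,\nu)-f_k(a,\nu)|&\le\Lambda\big(|\hat h_k-h_k|+d_k(\hat a,a)\big),\\
|g_k(\hat a,\nu)-g_k(a,\nu)|&\le\Lambda\big(|\hat a_k-a_k|+d_k(\hat a,a)\big).
\end{aligned}
\end{equation}
Then, for all $k\le k_0$ and with $c$ depending only on $\Lambda$ and $K\eta$,
\[
\Delta_k^h+\Delta_k^b+\sup_{s\in[0,1)}d_k(\hat a(s),a(s))\le c\Big(\frac1L+S\Big).
\]
\end{lemma}

\begin{proof}
Let $e_k\coloneqq\frac1L+S+\eta\sum_{t<k}(\Delta_t^h+\Delta_t^b)$. The paths $h_t$ and $b_t$ move by at most $\Lambda/L$ across a layer, so $d_k(\hat a(s),a(s))\le ce_k$. Subtracting the forward identities in~\eqref{eq:bvp} gives
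\begin{align*}
|\hat h_k^\ell-h_k(s_\ell)|&\le S+\int_0^{s_\ell}\big|f_k(\hat a(s),\hat\mu_s)-f_k(a(s),\hat\mu_s)\big|\,\d s\\
&\le ce_k+\frac\Lambda L\sum_{m=0}^{\ell-1}|\hat h_k^m-h_k(s_m)|.
\end{align*}
By the discrete Gr\"onwall lemma, $\Delta_k^h\le ce_k$. In the same way, the backward identities give
\[
|\hat b_k^\ell-b_k(s_\ell)|\le ce_k+2\Lambda\Delta_k^h+\frac\Lambda L\sum_{m=\ell+1}^{L}|\hat b_k^m-b_k(s_m)|,
\]
and hence $\Delta_k^b\le ce_k$. None of these constants depends on $k$. Therefore $e_{k+1}\le(1+c\eta)e_k$, and so $e_k\le\exp(cK\eta)\,(\frac1L+S)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
The letter $c$ stands for constants that depend only on $B$, $K\eta$ and $\E|\xi|$.

\paragraph{Step 1: The limit is bounded.}
Suppose that $Z_k(s)-\xi$ is a bounded continuous function of $(s,\xi)$, as it is for $k=0$, and put $\gamma_k=1+\sup_s\E|Z_k(s)|$. The field $(s,y)\mapsto\E[\phi(y,Z_k(s))]$ is continuous, $B$-Lipschitz in $y$, and of norm at most $B(\gamma_k+|y|)$. The backward equation is linear, with a continuous coefficient of norm at most $B$. So both equations have unique solutions, and by Gr\"onwall's lemma $h_{k,i}$, $b_{k,i}$ and their derivatives are bounded by $C\gamma_k$, where $C$ depends only on $B$. Since $|Z_{k+1}(s)-Z_k(s)|\le\eta BC\gamma_k$, the induction continues with $\gamma_{k+1}\le(1+\eta BC)\gamma_k$. Thus for $k\le K$, the paths $h_{k,i}$ and $b_{k,i}$ are bounded by $R\coloneqq Ce^{BCK\eta}\gamma_0$ and are $R$-Lipschitz.

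\paragraph{Step 2: A unit is Lipschitz.}
For vectors with $|b|\le R$, and with no condition on $\hat b$, adding and subtracting $D\phi(\hat h,\hat z)^\top b$ gives
\begin{equation}\label{eq:onesided}
|D\phi(\hat h,\hat z)^\top\hat b-D\phi(h,z)^\top b|\le B|\hat b-b|+BR\big(|\hat h-h|+|\hat z-z|\big).
\end{equation}
Let $a=a(s)$, let $\hat a$ be any history, and let $\xi,\hat\xi\in\RR^p$. Write $z_k=z_k(a,\xi)$ and $\hat z_k=z_k(\hat a,\hat\xi)$. By~\eqref{eq:unit} and~\eqref{eq:onesided}, $|\hat z_{k+1}-z_{k+1}|\le(1+c\eta)|\hat z_k-z_k|+c\eta|\hat a_k-a_k|$. Iterating this, and then using the Lipschitz bound on $\phi$ and~\eqref{eq:onesided}, we obtain
\begin{equation}\label{eq:unitlip}
\begin{aligned}
|\hat z_k-z_k|&\le c\big(|\hat\xi-\xi|+d_k(\hat a,a)\big),\\
|f_k(\hat a,\hat\xi)-f_k(a,\xi)|&\le c\big(|\hat\xi-\xi|+d_k(\hat a,a)+|\hat h_k-h_k|\big),\\
|g_k(\hat a,\hat\xi)-g_k(a,\xi)|&\le c\big(|\hat\xi-\xi|+d_k(\hat a,a)+|\hat a_k-a_k|\big).
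\end{aligned}
\end{equation}
Taking $\hat\xi=\xi$ and averaging over a layer gives~\eqref{eq:lip}. Lemma~\ref{lem:comparison}, together with~\eqref{eq:weights} and the first line of~\eqref{eq:unitlip}, now shows that for every realization of the initial weights
\begin{equation}\label{eq:pathwise}
\max_{k\le K}\big(\Delta_k^Z+\Delta_k^h+\Delta_k^b\big)\le c\Big(\frac1L+S\Big).
\end{equation}

\paragraph{Step 3: The sampling error is small.}
We use Doob's maximal inequality in the following form. If $X_1,\dots,X_N$ are independent centered real variables, then for $\lambda,\tau>0$,
\begin{equation}\label{eq:doob}
\P\Big(\max_{m\le N}(X_1+\dots+X_m)>\tau\Big)\le e^{-\lambda\tau}\prod_{m=1}^N\E e^{\lambda X_m}.
\end{equation}
We may assume $\sigma_0>0$, since otherwise $S=0$ almost surely. Fix $k$, $i$ and a coordinate of $\RR^D$. Let $\psi_m(\xi)$ be that coordinate of $\frac1M\int_{I_m}f_{k,i}(a(s),\xi)\,\d s$. This function is deterministic, and by~\eqref{eq:unitlip} with $\hat a=a$ it is $\kappa$-Lipschitz, where $\kappa=c/(LM)$. By Fubini's theorem, the corresponding coordinate of the first integral in $S$ is
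\[
T_\ell=\sum_{m=1}^\ell\sum_{j=1}^M\big(\psi_m(\xi^{j,m})-\E\psi_m(\xi)\big).
\]
Let $\xi'$ be an independent copy of $\xi\sim\mu_0$. Then
\begin{equation}\label{eq:mgf}
\begin{aligned}
\E e^{\lambda(\psi_m(\xi)-\E\psi_m(\xi))}&\le\E\cosh\big(\lambda(\psi_m(\xi)-\psi_m(\xi'))\big)\le\E\cosh\big(\lambda\kappa|\xi-\xi'|\big)\\
&\le\frac1p\sum_{r=1}^p\E\cosh\big(\lambda\kappa\sqrt p\,(\xi_r-\xi'_r)\big)\le e^{\lambda^2\kappa^2p\sigma_0^2}\qquad(\lambda\in\RR).
\end{aligned}
\end{equation}
The first inequality uses Jensen's inequality and symmetry. The third uses the convexity of $y\mapsto\cosh\sqrt y=\sum_ry^r/(2r)!$ on $[0,\infty)$. Applying~\eqref{eq:doob} with both signs and optimizing over $\lambda$, we get
\[
\P\Big(\max_\ell|T_\ell|>\tau\Big)\le2\exp\Big(-\frac{\tau^2}{4LM\kappa^2p\sigma_0^2}\Big).
\]
The same bound holds for the second integral in $S$, with the layers summed in reverse order. A union bound over these $2D(K+1)n$ scalar processes shows that, with probability at least $1-\delta$,
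\[
S\le c\,\sigma_0\sqrt{\frac{pD\log\big(4D(K+1)n/\delta\big)}{LM}}.
\]
Together with~\eqref{eq:pathwise}, this proves Theorem~\ref{thm:main}.\qed

\section{Proofs for 2LP blocks}\label{sec:proof-2lp}
We keep the definitions of Section~\ref{sec:eliminate}, with the substitutions~\eqref{eq:substitution}, the RMS norm, and $\eta=1$ in $d_k$. Explicitly, with $\xi=(u_0,v_0)$, $P_{k,i}=\ip{u_k}{h_{k,i}}$ and $Q_{k,i}=\ip{v_k}{b_{k,i}}$,
\begin{align*}
u_{k+1}&=u_k-\frac{\eta_u}n\sum_{i=1}^n\rho'(P_{k,i})\clip_u(Q_{k,i})h_{k,i},&f_{k,i}&=\rho(P_{k,i})v_k,\\
v_{k+1}&=v_k-\frac{\eta_v}n\sum_{i=1}^n\rho(P_{k,i})b_{k,i},&g_{k,i}&=\rho'(P_{k,i})\clip_b(Q_{k,i})u_k.
\end{align*}
The identities~\eqref{eq:weights} and~\eqref{eq:bvp} are unchanged. These functions are continuous in $(a,\xi)$ and are $O(1+|\xi|^2)$ on bounded sets of histories, which justifies dominated convergence and Fubini's theorem below. A single unit is no longer Lipschitz uniformly in $D$. However, Lemma~\ref{lem:comparison} only needs the average over a layer to be Lipschitz.

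\subsection{Regularity of one layer}
Fix a probability measure $\nu$ for $\xi$. For a scalar or vector function $w$ of $\xi$, let $\|w\|_r$ be the $L^r(\nu)$ norm of $|w|$. For a vector function, define also the weak norm
\[
[w]_r\coloneqq\sup_{|y|=1}\|\ip wy\|_r\le\|w\|_r.
\]
Testing against unit vectors and applying H\"older's inequality gives, for scalar $\chi$ and $1/r+1/r'=1$,
\begin{equation}\label{eq:duality}
\Big|\int\chi w\,\d\nu\Big|\le\|\chi\|_{r'}[w]_r.
\end{equation}

\begin{lemma}[Regularity of a layer]\label{lem:layer}
Let Assumption~\ref{ass:2lp} hold, and let $k\le K$ and $R\ge1$. The following statements hold with $c$ depending only on $B$, $K$ and $R$.
\begin{enumerate}[label=(\roman*)]
\item If $|a_t|\le R$ for $t<k$, then $[u_k]_r+[v_k]_r\le c\,(1+[u_0]_r+[v_0]_r)$ for all $r\ge1$.
\item Let $q$ be as in Theorem~\ref{thm:2lp}. Suppose that $[u_0]_q+[v_0]_q\le R$, that $|a_t|\le R$ for $t\le k$, and that $|\hat a_t|\le R$ for $t<k$. Then~\eqref{eq:lip} holds with $\Lambda=c$, and
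\[
\|\hat u_k-u_k\|_q+\|\hat v_k-v_k\|_q\le c\,d_k(\hat a,a),
\]
where hats denote evaluation at $(\hat a,\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $t<k$ we have $\|u_{t+1}-u_t\|_r\le B^3R$ and $\|v_{t+1}-v_t\|_r\le B^2R(1+R[u_t]_r)$. Sum over $t$, first for $u$ and then for $v$.

(ii) We fix a sample and omit its index. By (i), the norms $[\,\cdot\,]_q$ of $u_t,v_t,\hat u_t,\hat v_t$ are at most $c$ for $t\le k$. In particular $\|P_t\|_q+\|Q_t\|_q\le c$. Put $\eps_t=\|\hat u_t-u_t\|_q+\|\hat v_t-v_t\|_q$. The identity $\hat P_t-P_t=\ip{\hat u_t}{\hat h_t-h_t}+\ip{\hat u_t-u_t}{h_t}$ and its analogue for $Q$ give, for $t\le k$,
\begin{equation}\label{eq:PQ}
\|\hat P_t-P_t\|_q\le c\big(|\hat h_t-h_t|+\eps_t\big),\qquad\|\hat Q_t-Q_t\|_q\le c\big(|\hat b_t-b_t|+\eps_t\big).
\end{equation}
Each summand in the weight updates has the form $\chi y$, where $y$ is $h_t$ or $b_t$ and $\chi$ is $\rho'(P_t)\clip_u(Q_t)$ or $\rho(P_t)$. In both cases $\chi$ is a $c$-Lipschitz function of $(P_t,Q_t)$ and $\|\chi\|_q\le c$. For $t<k$ it follows that
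\[
\|\hat\chi\hat y-\chi y\|_q\le R\|\hat\chi-\chi\|_q+\|\chi\|_q|\hat y-y|\le c\big(\eps_t+|\hat a_t-a_t|\big).
\]
Hence $\eps_{t+1}\le c(\eps_t+|\hat a_t-a_t|)$. Since $\eps_0=0$, we get $\eps_k\le c\,d_k(\hat a,a)$.

Next, $f_k$ and $g_k$ have the form $\chi w$, with $(\chi,w)=(\rho(P_k),v_k)$ and $(\rho'(P_k)\clip_b(Q_k),u_k)$ respectively. By~\eqref{eq:duality} and $q'\le q$,
\[
\Big|\int(\hat\chi\hat w-\chi w)\,\d\nu\Big|\le\|\hat\chi-\chi\|_{q'}[\hat w]_q+\|\chi\|_{q'}\|\hat w-w\|_q\le c\big(\|\hat\chi-\chi\|_{q'}+\eps_k\big).
\]
For $f_k$ we have $|\hat\chi-\chi|\le B|\hat P_k-P_k|$. For $g_k$ we have
\[
|\hat\chi-\chi|\le B^2|\hat Q_k-Q_k|+B|\clip_b(Q_k)|\,|\hat P_k-P_k|.
\]
The last term has $L^{q'}$ norm at most $c\|\hat P_k-P_k\|_q$. If $q=2$, this is because $\clip_b$ is bounded. If $q=3$, it follows from $\|Q_k(\hat P_k-P_k)\|_{3/2}\le\|Q_k\|_3\|\hat P_k-P_k\|_3$. Now~\eqref{eq:PQ} gives~\eqref{eq:lip}.
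\end{proof}

\subsection{Proof of Theorem~\ref{thm:2lp}}
Constants now depend only on $B$ and $K$. Put $\eps=\frac1L+\sqrt{(D+\log(n/\delta))/(LM)}$. By taking $c_1$ large, we may assume that $\eps$ is below any such positive constant.

We use two standard facts \cite[Proposition~2.5.2 and Corollary~4.2.13]{vershynin}. First, a centered $B^2$-subgaussian real variable $Y$ satisfies $\P(|Y|>\tau)\le2e^{-\tau^2/(2B^2)}$, and its $L^r$ norm is at most $c\sqrt r$ for $r\ge1$. Second, the unit sphere of $\RR^D$ has a $\frac12$-net $\mathcal N$ with at most $5^D$ points. By the triangle inequality, the supremum of a seminorm over the sphere is at most twice its maximum over $\mathcal N$, and $|w|\le2\max_{y\in\mathcal N}\ip wy$ for every $w\in\RR^D$.

\paragraph{Step 1: The limit is bounded.}
Take $\nu=\mu_0$. For $|y|=1$, independence of the coordinates shows that $\ip{u_0}y$ and $\ip{v_0}y$ are $B^2$-subgaussian. Hence $[u_0]_r+[v_0]_r\le c\sqrt r$. Suppose that the paths $a_t(\cdot)$, $t<k$, have been constructed and are continuous and bounded by $c$. They determine the weights $u_k,v_k$ at each depth $s$, and Lemma~\ref{lem:layer}(i) gives
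\begin{equation}\label{eq:moments}
[u_k]_r+[v_k]_r\le c\sqrt r\qquad(r\ge1).
\end{equation}
By~\eqref{eq:duality} with $r=2$, the forward and backward fields
\[
y\mapsto\E\big[\rho(\ip{u_k}y)v_k\big],\qquad y\mapsto\E\big[\rho'(P_{k,i})\clip_b(\ip{v_k}y)u_k\big]
\]
are $c$-Lipschitz and have norm at most $c$ at $y=0$. They are also continuous in $s$. Solving the forward equation and then the backward one, we obtain unique paths $h_{k,i}$ and $b_{k,i}$, which are bounded by $c$ and are $c$-Lipschitz. By induction, this and~\eqref{eq:moments} hold for all $k\le K$.

\paragraph{Step 2: Every layer has bounded weak norms.}
Fix a layer and $y\in\mathcal N$, and let $\nu$ be the empirical measure of that layer. Lemma~\ref{lem:lq} and Markov's inequality give, for $A>0$,
\[
\P\big(\|\ip{u_0}y\|_q>A\big)\le\exp\Big(\Big(c-\frac{A^2}{4B^2}\Big)M^{2/q}\Big),
\]
and the same bound for $v_0$. There are at most $2L5^D$ such events, and $\log(4L5^D/\delta)\le cM^{2/q}$ by hypothesis. So for a large enough constant $A$, with probability at least $1-\delta/2$, every layer satisfies $[u_0]_q+[v_0]_q\le4A$.

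\paragraph{Step 3: The sampling error is small.}
Fix $k$, $i$ and $y\in\mathcal N$, and take $\nu=\mu_0$ again. By~\eqref{eq:moments}, along the limit we have
\[
\|\ip{f_{k,i}}y\|_r\le\|\rho(P_{k,i})\|_{2r}[v_k]_{2r}\le cr,\qquad
\|\ip{g_{k,i}}y\|_r\le B^2\|Q_{k,i}\|_{2r}[u_k]_{2r}\le cr.
\]
By Minkowski's inequality, the independent centered variables
\[
X^{j,\ell}=L\int_{I_\ell}\ip{f_{k,i}(a(s),\xi^{j,\ell})-f_{k,i}(a(s),\mu_0)}y\,\d s
\]
also have $L^r$ norm at most $cr$. Expanding the exponential and using $r^r\le e^rr!$, we find a constant $C\ge1$ such that $\E e^{\lambda X^{j,\ell}}\le e^{C\lambda^2}$ for $0<\lambda\le1/C$. For such $\lambda$, inequality~\eqref{eq:doob} gives
\[
\P\Big(\max_\ell\frac1{LM}\sum_{m\le\ell}\sum_{j=1}^MX^{j,m}>2C\lambda\Big)\le e^{-LM\lambda^2}.
\]
The same holds for $g$, with the layers in reverse order. Choose $\lambda$ so that $LM\lambda^2=\log(4(K+1)n5^D/\delta)$. Then $\lambda\le c\eps\le1/C$. A union bound over $k$, $i$, $y$ and the two passes gives $S\le4C\lambda\le c\eps$ with probability at least $1-\delta/2$.

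\paragraph{Step 4: Conclusion.}
We work on the events of Steps~2 and~3. Fix a constant $R\ge4A$ such that $R\ge1+\sup_s|h_k(s)|+\sup_s|b_k(s)|$ for all $k\le K$. Suppose that $|\hat a_t(s)|\le R$ for all $t<k$ and all $s$, which is vacuous for $k=0$. Lemma~\ref{lem:layer}(ii) gives~\eqref{eq:lip} at all indices up to $k$. Lemma~\ref{lem:comparison} with $k_0=k$ then yields
\[
\Delta_k^h+\Delta_k^b+\sup_sd_k(\hat a(s),a(s))\le c\eps\le1.
\]
In particular $|\hat a_k(s)|\le R$, so by induction this bound holds for every $k\le K$. Finally, \eqref{eq:weights} and Lemma~\ref{lem:layer}(ii) at $s=s_{\ell-1}$ give $\Delta_k^U+\Delta_k^V\le c\eps$, because $q\ge2$.\qed

\appendix
\section{Appendix: \texorpdfstring{$\ell_q$}{lq} norms of subgaussian samples}
The following known estimate is used in Step~2 of the proof of Theorem~\ref{thm:2lp}. We include an elementary proof.

\begin{lemma}[Exponential moment of an $\ell_q$ norm]\label{lem:lq}
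Let $q\in\{2,3\}$, and let $Y_1,\dots,Y_M\ge0$ be independent with $\P(Y_j>\tau)\le2e^{-\tau^2/(2B^2)}$ for all $\tau\ge0$. Then, with $\lambda=1/(4B^2)$ and $c$ depending only on $B$,
\[
\E\exp\Big(\lambda\Big(\sum_{j=1}^MY_j^q\Big)^{2/q}\Big)\le\exp\big(cM^{2/q}\big).
\]
\end{lemma}

\begin{proof}
The function $\omega(y)=(M+y)^{2/q}-M^{2/q}$ is concave on $[0,\infty)$ and vanishes at $0$, so it is subadditive. Therefore $(\sum_jY_j^q)^{2/q}\le M^{2/q}+\sum_j\omega(Y_j^q)$. Moreover, $\omega(y)\le\min\{y^{2/q},M^{2/q-1}y\}$. Since $e^x\le1+xe^x$ for $x\ge0$, the tail bound gives
\[
\E e^{\lambda\omega(Y_j^q)}\le1+\lambda M^{2/q-1}\,\E\big[Y_j^qe^{\lambda Y_j^2}\big]\le\exp\big(cM^{2/q-1}\big).
\]
Taking the product over $j$ proves the claim.
\end{proof}

\end{document}
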